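# A Dimension-Free Lower Bound on the Surprisal-Rényi Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Surprisal-Rényi Free Energy (SRFE) of order $\tau\in(0,1)$ joins the reverse and forward Kullback–Leibler (KL) divergences, and is bounded above by a multiple of each. We prove a converse for Gaussian approximation of log-concave targets. Let $N$ be the forward KL divergence from the target to its moment-matched Gaussian. The smallest SRFE over all Gaussians lies between $N/(1+C(1-\tau))$ and $N/\tau$, where $C$ is universal. No smoothness or strong convexity is assumed. The upper factor is optimal, and the lower factor is optimal up to the value of $C$. One consequence is a reverse Pinsker inequality with no dependence on the dimension. We also show that the variance of the log-likelihood ratio is $O(N)$, and obtain the optimal tail order for excess codelength under the target. The proofs compare coupled stochastic localizations. Every bound is explicit in the Poincaré constant of the whitened target, which is universally bounded by the recently proved Kannan–Lovász–Simonovits conjecture.

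## 1 Introduction

Fitting a Gaussian $Q$ to a target $P$ on $\mathbb R^d$ is a basic task of approximate inference, and its outcome depends on the divergence used. Forward KL selects the Gaussian $G_P$ with the mean and covariance of $P$. The remaining error is the *negentropy*
$$N(P)=D_{\rm KL}(P\|G_P).$$
Reverse KL, in contrast, may fit one part of the target and disregard the rest.

Matsumoto et al. (2026) study the path between these objectives through the SRFE $D_\tau$, a normalized Rényi divergence. They bound it above by the two KL divergences, identify a variance correction at each endpoint, and derive a tail bound for excess codelength. This leaves open how far *below* forward KL the SRFE can fall, and hence how much can be gained by tuning $\tau$.

For general targets the gain is unlimited. For log-concave targets, the known converses either lose a power of the dimension (Meckes & Meckes, 2014) or require the likelihood ratio itself to be log-concave (Fernández-Unzueta et al., 2025).

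**Contributions.** We show that log-concavity of the target is enough.

1. We bound the SRFE between any two log-concave distributions from below by a squared distance between their posterior covariance processes (Section 3.1).
2. We prove, with a universal constant $C$, that
$$\frac{N(P)}{1+C(1-\tau)}\le\inf_{Q\text{ Gaussian}}D_\tau(P\|Q)\le D_\tau(P\|G_P)\le\frac{N(P)}{\tau}.\tag{1}$$
This yields a dimension-free reverse Pinsker inequality (Section 3.2).
3. At $G_P$, we bound the variance of the log-likelihood ratio by a constant times its mean, and control its upper tail under $P$ (Sections 3.3 and 3.4).
4. We give examples showing that the bounds are sharp and that the hypotheses are needed (Section 4).

**Outline.** Section 2 collects the results we use. Section 3 states the theorems, Section 4 gives the examples, and Section 5 discusses limitations. Related work is in Appendix B and the proofs are in Appendix C.

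## 2 Background

**Notation.** All distributions have densities on $\mathbb R^d$. We write $\gamma$ for the standard Gaussian, $h$ for differential entropy, $\|\cdot\|$ for the Frobenius norm, and $\mathrm{TV}\in[0,1]$ for total variation distance. Throughout, $\varepsilon=1-\tau$. Integrals in $s$ without limits run over $(0,\infty)$.

**Definition 2.1 (SRFE).** For $\tau\in(0,1)$,
$$D_\tau(P\|Q)=-\frac{\log F(\tau)}{\tau(1-\tau)},\qquad F(\tau)=\int p^\tau q^{1-\tau}\,dx .$$
We write $D_\tau^*(P)$ for the infimum over Gaussian $Q$.

The SRFE has the variational form
$$D_\tau(P\|Q)=\min_R\Big\{\tfrac1\tau D_{\rm KL}(R\|Q)+\tfrac1\varepsilon D_{\rm KL}(R\|P)\Big\},\tag{2}$$
attained at the escort $R\propto p^\tau q^{1-\tau}$ (van Erven & Harremoës, 2014; Matsumoto et al., 2026, Section 3.4). The choices $R=P$ and $R=Q$ give
$$D_\tau(P\|Q)\le\min\Big\{\tfrac1\tau D_{\rm KL}(P\|Q),\ \tfrac1\varepsilon D_{\rm KL}(Q\|P)\Big\}.\tag{3}$$
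Section 3.5 of Matsumoto et al. prints (3) with the weights interchanged. Our first example shows that the order above is the correct one.

**Log-concave targets.** A distribution is *isotropic* if it has mean zero and covariance $I$. For log-concave $P$, let $\psi=\psi(P)\ge1$ be the Poincaré constant of an isotropic affine image of $P$. This is the least constant for which $\operatorname{Var}\varphi\le\psi\,\mathbb E|\nabla\varphi|^2$ for all locally Lipschitz $\varphi$. The Kannan–Lovász–Simonovits (KLS) conjecture is the following statement.

**Theorem 2.2 (Bizeul, Klartag & Lehec, 2026, Theorem 1.1).** *There is a universal constant $\psi_*$ such that $\psi(P)\le\psi_*$ for every log-concave $P$ in every dimension.*

See also Balasubramanian & Kasiviswanathan (2026). We use this theorem only to replace $\psi$ by a constant in our final bounds.

**Stochastic localization.** Call $R$ *admissible* if its density is at most $c_1e^{-c_2|x|}$ for some $c_1,c_2>0$. Log-concave distributions are admissible, and remain so after conditioning on an event of positive probability.

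Let $a^R_s(\theta)$ and $A^R_s(\theta)=\nabla a_s^R(\theta)$ be the mean and covariance of the distribution proportional to $e^{\langle\theta,x\rangle-s|x|^2/2}R(dx)$. Given a standard Brownian motion $B$, the equation
$$d\theta_s^R=a_s^R(\theta_s^R)\,ds+dB_s,\qquad\theta_0^R=0,$$
has a unique strong solution. It has the law of $(sX+W_s)_{s\ge0}$, where $X\sim R$ and $W$ is an independent Brownian motion. Thus $a_s^R=a_s^R(\theta_s^R)$ and $A_s^R=A_s^R(\theta_s^R)$ are the posterior mean and covariance in a Gaussian channel. **All these processes are driven by the same $B$.**

We use three standard facts.

- **(F1)** We have $da_s^R=A_s^R\,dB_s$ and $\frac{d}{ds}\mathbb EA_s^R=-\mathbb E(A_s^R)^2$. If $R$ is log-concave, then $A_s^R(\theta)\preceq I/s$ (Eldan, 2013; Klartag & Lehec, 2025b).
- **(F2)** We have $h(\theta_T^R)=h(W_T)+\frac12\int_0^T\mathbb E\operatorname{tr}A_s^R\,ds$ (Guo et al., 2005).
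- **(F3)** For admissible $R,R'$, we have $D_{\rm KL}(R\|R')=\frac12\int\mathbb E|a_s^R(\theta_s^R)-a_s^{R'}(\theta_s^R)|^2ds$ (Verdú, 2010).

## 3 Lower Bounds on the Free Energy

### 3.1 Basic Inequalities

The starting point is a lower bound on KL that needs no curvature of the reference distribution.

**Lemma 3.1 (KL controls the covariance process).** *If $P$ is log-concave and $R$ is admissible, then*
$$D_{\rm KL}(R\|P)\ge\frac12\int s\,\mathbb E\|A_s^R-A_s^P\|^2ds.$$

The right side is a squared Hilbert-space distance, so the escort can be eliminated from (2).

**Theorem 3.2 (SRFE controls the covariance process).** *For log-concave $P,Q$ and every $\tau\in(0,1)$,*
$$D_\tau(P\|Q)\ge\frac12\int s\,\mathbb E\|A_s^P-A_s^Q\|^2ds.\tag{4}$$
*If $Q$ is Gaussian and its precision matrix has eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$, then*
$$D_\tau(P\|Q)\ge\frac12\sum_{i=1}^d\int\frac{s(s+\lambda_i)}{s+\varepsilon\lambda_i}\,\mathbb E\Big|A_s^Pe_i-\frac{e_i}{s+\lambda_i}\Big|^2ds.\tag{5}$$

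For Gaussian $Q$, the process $A_s^Q$ is deterministic. The random fluctuations of $A_s^P$ are therefore a cost that no choice of mean or covariance can remove.

### 3.2 Reversing the KL Upper Bound

Our main result says that this cost is a fixed fraction of the negentropy.

**Theorem 3.3 (Dimension-free lower bound).** *For log-concave $P$, Gaussian $Q$ and $\tau\in(0,1)$,*
$$D_\tau(P\|Q)\ge\max\Big\{\frac1{10\psi},\ 1-15000\,\psi(1-\tau)\Big\}\,N(P).$$
*Consequently, (1) holds with a universal constant $C$.*

**Corollary 3.4 (Reverse KL, Hellinger affinity and total variation).** *For log-concave $P$ and every Gaussian $Q$,*
$$N(P)\le10\psi\,D_{\rm KL}(Q\|P),$$
$$N(P)\le40\psi\log\frac1{\int\sqrt{pq}}\le40\psi\log\frac1{1-\mathrm{TV}(P,Q)}.$$

**Interpretation.** Moment matching minimizes SRFE to within a factor $(1+C(1-\tau))/\tau$, for all orders at once. This factor tends to one as $\tau\to1$, uniformly in the dimension and the target.

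For isotropic log-concave $P$ with $t=\mathrm{TV}(P,\gamma)\le1/2$, Corollary 3.4 gives $D_{\rm KL}(P\|\gamma)=O(t)$. The bound of Meckes & Meckes (2014, Proposition 7) is of order
$$\max\{\log^2(d/t),\ d\log(d+1)\}\cdot t.$$
We remove both the dimension and the logarithm. Our bound also remains informative when the overlap is exponentially small.

### 3.3 Second-Order Analysis

Let $\Delta=\log(dP/dG_P)$, so that $\mathbb E_P\Delta=N(P)$. At $G_P$, the endpoint expansion of Matsumoto et al. reads
$$D_\tau(P\|G_P)=N(P)+\varepsilon\big(N(P)-\tfrac12\operatorname{Var}_P\Delta\big)+O_P(\varepsilon^2).\tag{6}$$
Under log-concavity, the variance in this tradeoff can exceed the mean by only a constant factor.

**Theorem 3.5 (The mean controls the variance).** *For log-concave $P$,*
$$\operatorname{Var}_P\Delta\le50\psi\,N(P).$$

### 3.4 Minimum Description Length

The Chernoff bound of Matsumoto et al. concerns excess codelength for samples from the model. Coding losses, however, are incurred on samples from the target. The next theorem covers that case.

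**Theorem 3.6 (Excess codelength under the target).** *For log-concave $P$ and $y\ge0$,*
$$\Pr_{X\sim P}\big[\Delta(X)\ge26N(P)+y\big]\le\exp\Big(3-\sqrt{y/(74\psi)}\Big).$$

By Theorem 3.3, $26N(P)\le260\psi D_\tau^*(P)$. A small SRFE, at any order and for any Gaussian, thus gives a tail guarantee for the moment-matched code.

## 4 Examples

**The factor $1/\tau$ is optimal.** Let $P$ be the one-dimensional standard Gaussian conditioned on $[-T,T]$, and let $\rho$ be the mass removed. Then $D_\tau(P\|\gamma)=D_{\rm KL}(P\|\gamma)/\tau$, and $N(P)\le D_{\rm KL}(P\|\gamma)=-\log(1-\rho)$.

Fix $\tau$ and let $T\to\infty$. Suppose a Gaussian $Q$ has $D_\tau(P\|Q)\le2\rho/\tau$. The inequality $D_\tau\ge2\,\mathrm{TV}^2$ (van Erven & Harremoës, 2014) gives $\mathrm{TV}(Q,\gamma)=O(\sqrt\rho)$. The mean and variance of $Q$ are therefore within $O(\sqrt\rho)$ of $0$ and $1$. Since $T^2\sqrt\rho\to0$, we have $Q(|x|>T)=(1+o(1))\rho$.

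Hölder's inequality gives $F(\tau)\le Q([-T,T])^{1-\tau}$, and hence
$$D_\tau(P\|Q)\ge Q(|x|>T)/\tau.\tag{7}$$
Thus $D_\tau^*(P)/N(P)\to1/\tau$.

**The lower factor and the tail order are optimal.** For the Laplace density $\frac12e^{-|x|}$, we have $\Delta=x^2/4-|x|+\text{const}$. Direct calculation gives $N(P)=\frac12(\log\pi-1)$ and $\operatorname{Var}_P\Delta=\frac14$. By (6),
$$D_\tau^*(P)\le(1-0.7\varepsilon)N(P)$$
for small $\varepsilon$. The loss linear in $1-\tau$ in (1) is therefore necessary.

Also $\Pr_P[\Delta\ge y]=e^{-(2+o(1))\sqrt y}$, so the square root in Theorem 3.6 cannot be improved.

**A Poincaré inequality alone does not suffice.** Let $P=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,\sigma^2)$ with $\sigma\le1$. Both components satisfy $\mathbb E(\varphi-\varphi(0))^2\le\mathbb E(\varphi')^2$. To see this, apply the Gaussian Poincaré inequality to the odd extension of $\varphi-\varphi(0)$ from each half-line. The isotropic image of $P$ therefore has Poincaré constant at most $2$.

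As $\sigma\to0$, the entropy of $P$ tends to $-\infty$, so $N(P)\to\infty$. Yet $P\ge\gamma/2$ gives $D_\tau(P\|\gamma)\le(\log2)/\varepsilon$.

**The result does not extend to diagonal covariances.** Let $P=\mathcal N(0,I+\mathbf 1\mathbf 1^\top)$. The least forward KL divergence to a diagonal Gaussian is $\frac12(d\log2-\log(d+1))$. By (3), however, $D_\tau(P\|\gamma)\le\log(d+1)/(2\varepsilon)$.

## 5 Discussion

For log-concave targets and full-covariance Gaussians, the optimal SRFE at each fixed order equals the negentropy up to dimension-free factors. Both hypotheses are needed.

Some deep geometric input is unavoidable, because (1) implies the slicing theorem of Klartag & Lehec (2025a). Indeed, let $P$ be uniform on a symmetric convex body $K$. Milman (1986) provides an ellipsoid of the same volume that contains a fraction $e^{-O(d)}$ of $K$. A suitable Gaussian has density at least $e^{-O(d)}/\operatorname{vol}(K)$ on this ellipsoid, so $D_{1/2}^*(P)=O(d)$. Then (1) gives $N(P)=O(d)$, which says that the isotropic constant of $K$ is bounded.

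Our numerical constants are not optimized, and we do not determine the best $C$ in (1). We also leave open whether (1) can be proved without the full KLS theorem.

## Appendix A: Notation

The results of Sections 3.2–3.4 are invariant under invertible affine maps. From Appendix C.3 on, we therefore take $P$ isotropic, so that $G_P=\gamma$. We write $N=N(P)$ and drop the superscript $P$.

| Symbol | Definition |
|---|---|
| $\bar A_s$ | $\mathbb EA_s$ |
| $L_s$ | $I/(1+s)$ |
| $f_s(\theta)$ | $a_s(\theta)-\theta/(1+s)$ |
| $M_s$ | $L_s-\bar A_s$ |
| $m(s)$ | $\operatorname{tr}M_s$ |
| $g(s)$ | $(1+s)^2m(s)$ |
| $\eta(s)$ | $\mathbb E\lVert A_s-L_s\rVert^2$ |
| $v(s)$ | $\mathbb E\lVert A_s-\bar A_s\rVert^2$ |

## Appendix B: Related Work

**Comparing divergences.** Meckes & Meckes (2014) proved the reverse Pinsker inequality quoted in Section 3.2. Marsiglietti & Pandey (2021) extended it to convex measures, again with dependence on the dimension.

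Chen (2023) proved a convexity property of log-moment generating functions of convex functions of Gaussians, by stochastic control. Fernández-Unzueta et al. (2025) compare Rényi divergences of all orders, with sharp constants, when $Q$ is Gaussian and $p/q$ is log-concave. For $Q=G_P$, that hypothesis forces $P=G_P$, so it does not cover our setting.

**Methods.** Identity (8) below is a form of the Föllmer entropy formula; compare Mikulincer (2021, equation (15)). Lemma C.1(b), and its use as a differential inequality, also come from that paper. Inequality (10) is a variance form of strong data processing under the heat flow, studied by Klartag & Ordentlich (2025).

Eldan & Mikulincer (2020) compared two covariance processes, and used their fluctuations to measure non-Gaussianity, in their work on the Shannon–Stam inequality. Alberts et al. (2025) study localizations with shared noise. Ball & Nguyen (2012) connected spectral gaps, negentropy and slicing.

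Lemma 3.1 applies the tangent-plane argument familiar from transport inequalities (Cordero-Erausquin, 2017) to the localization coupling. Combining it with (2) is what lets these methods reach orders below one.

## Appendix C: Proofs

### C.1 Proof of Lemma 3.1

Unprimed processes belong to $P$ and primed ones to $R$. Fix $T>0$, and set $Y=\theta_T/T$ and $Y'=\theta_T'/T$. Their laws are the convolutions of $P$ and $R$ with $\mathcal N(0,I/T)$.

Write $e^{-V}$ for the density of $Y$. The function $V$ is smooth, convex by Prékopa's theorem, and satisfies $\nabla^2V\preceq TI$. Differentiating the convolution gives $\nabla V(Y)=\theta_T-Ta_T$. By (F1),
$$\nabla V(Y)=\int_0^T(I-sA_s)\,dB_s,$$
$$Y'-Y=\frac1T\int_0^T(a_s'-a_s)\,ds=a_0'-a_0+\int_0^T\Big(1-\frac sT\Big)(A_s'-A_s)\,dB_s.$$

Put $\omega(s)=\mathbb E\operatorname{tr}(A_s'-A_s)$. Data processing, convexity of $V$, (F2) and the Itô isometry give
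$$\begin{aligned}
D_{\rm KL}(R\|P)&\ge\mathbb EV(Y')-h(Y')\\
&\ge h(Y)-h(Y')+\mathbb E\langle\nabla V(Y),Y'-Y\rangle\\
&=-\frac12\int_0^T\omega\,ds+\int_0^T\Big(1-\frac sT\Big)\big(\omega-s\,\mathbb E\langle A_s,A_s'-A_s\rangle\big)ds.
\end{aligned}$$

By (F1), $\dot\omega=\mathbb E\|A_s\|^2-\mathbb E\|A_s'\|^2$. Hence
$$-2\,\mathbb E\langle A_s,A_s'-A_s\rangle=\mathbb E\|A_s'-A_s\|^2+\dot\omega.$$
The lower bound becomes
$$\frac12\int_0^T\frac{d}{ds}\Big[s\Big(1-\frac sT\Big)\omega\Big]ds+\frac12\int_0^Ts\Big(1-\frac sT\Big)\mathbb E\|A_s'-A_s\|^2ds.$$
The first integral vanishes. Monotone convergence as $T\to\infty$ completes the proof. ∎

### C.2 Proof of Theorem 3.2

We may assume $F(\tau)>0$. The escort $R$ is then log-concave. We use the inequality
$$\frac{|x|^2}{c}+\frac{|y|^2}{c'}\ge\frac{|x+y|^2}{c+c'}\qquad(c,c'>0).$$
Apply Lemma 3.1 to both terms of (2), and take $c=\tau$ and $c'=\varepsilon$. This proves (4).

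Now let $Q=\mathcal N(b,\Lambda^{-1})$ and $K_s=(\Lambda+sI)^{-1}$. Then $a_s^Q(\theta)=K_s(\theta+\Lambda b)$. By (F1), the process
$$u_s^R=K_s^{-1}a_s^R-\theta_s^R-\Lambda b$$
is a martingale with $du_s^R=K_s^{-1}(A_s^R-K_s)\,dB_s$. By (F3), $2D_{\rm KL}(R\|Q)=\int\mathbb E|K_su_s^R|^2ds$. The Itô isometry and Fubini's theorem yield
$$2D_{\rm KL}(R\|Q)=\langle u_0^R,\Lambda^{-1}u_0^R\rangle+\sum_i\int(s+\lambda_i)\,\mathbb E|(A_s^R-K_s)e_i|^2ds.\tag{8}$$
This holds for every admissible $R$.

Insert (8) and Lemma 3.1 into (2), and discard the nonnegative initial term. For each $i$ and $s$, take
$$x=(A_s^R-K_s)e_i,\quad y=(A_s^P-A_s^R)e_i,\quad c=\frac\tau{s+\lambda_i},\quad c'=\frac\varepsilon s.$$
Since $c+c'=(s+\varepsilon\lambda_i)/(s(s+\lambda_i))$, we obtain (5). ∎

### C.3 Auxiliary Estimates

We use the notation of Appendix A. The linear estimator $\theta_s/(1+s)$ of $X$ has error covariance $L_s$. By orthogonality of conditional expectation, $M_s$ is the covariance of the centered vector $f_s(\theta_s)$. In particular, $0\preceq M_s\preceq I$.

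Applying (F3) and Appendix C.2 with $R=P$ and $Q=\gamma$ gives
$$2N=\int m\,ds=\int(1+s)\eta\,ds,\qquad g(0)=0,\qquad g'=(1+s)^2\eta.\tag{9}$$
Also $\eta=v+\|M_s\|^2$. Since $N<\infty$, we can fix $T_n\to\infty$ with $T_nm(T_n)\to0$.

**Lemma C.1.** *For $s>0$:*

- *(a) $\bar A_s\succeq I/(1+\psi s)$;*
- *(b) $m\le s(1+\psi s)\eta$;*
- *(c) $m\le\frac s2(1+9\psi s)\eta$ if $s\le1/\psi$.*

*Proof.* Represent $\theta_s=sX+W_s$. For $\varphi$ of at most linear growth, set $\Pi\varphi(x)=\mathbb E\varphi(sx+W_s)$. Then $\nabla\Pi\varphi(x)=\mathbb E[\varphi(sx+W_s)W_s]$, so Cauchy–Schwarz gives
$$|\nabla\Pi\varphi(x)|^2\le s\operatorname{Var}\varphi(sx+W_s).$$
The Poincaré inequality and the law of total variance imply
$$\operatorname{Var}\Pi\varphi(X)\le\frac{\psi s}{1+\psi s}\operatorname{Var}\varphi(\theta_s).\tag{10}$$

For a unit vector $z$, take $\varphi=\langle z,a_s(\cdot)\rangle$. Then
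$$\operatorname{Var}\varphi(\theta_s)=\mathbb E[\Pi\varphi(X)\langle z,X\rangle]\le\sqrt{\operatorname{Var}\Pi\varphi(X)}.$$
With (10), this gives $\operatorname{Var}\varphi(\theta_s)\le\psi s/(1+\psi s)$. Since $\langle z,\bar A_sz\rangle=1-\operatorname{Var}\varphi(\theta_s)$, part (a) follows.

Next, expansion in Hermite polynomials shows that
$$\operatorname{Var}\varphi(W_s)\le\tfrac s2\big(\mathbb E|\nabla\varphi(W_s)|^2+|\mathbb E\nabla\varphi(W_s)|^2\big).$$
Note that $\nabla f_s=A_s-L_s$, and set $\zeta=\mathbb E\|\Pi\nabla f_s(X)\|^2\le\eta$. Apply the last display to each coordinate of $f_s$, conditionally on $X$. Apply the Poincaré inequality to $\Pi f_s$, whose gradient is $s\Pi\nabla f_s$. Adding the two bounds gives
$$m\le\tfrac s2(\eta+\zeta)+\psi s^2\zeta.\tag{11}$$
This proves (b).

Finally, let $s\le1/\psi$. Then $\|M_s\|^2\le m\le2s\eta$ by (b). Applying (10) to each entry of $\nabla f_s$ gives
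$$\zeta\le\|M_s\|^2+\psi sv\le3\psi s\eta.$$
Since $s/2+\psi s^2\le3s/2$, substitution in (11) proves (c). ∎

**Lemma C.2.** *We have*
$$\text{(a)}\quad N\le5\psi\int s\,v(s)\,ds,\qquad\qquad\text{(b)}\quad\int\frac{g(s)}{s^2}\,ds\le48\psi N.$$

*Proof of (a).* Let $S_s=\mathbb E(A_s-\bar A_s)^2$. By (F1), $\frac{d}{ds}\bar A_s=-\bar A_s^2-S_s$. Therefore
$$\frac{d}{ds}\log\det\big((1+s)\bar A_s\big)=m-\operatorname{tr}(\bar A_s^{-1}S_s).$$
The log-determinant is zero at $s=0$ and tends to zero along $T_n$. By Lemma C.1(a),
$$2N=\int\operatorname{tr}(\bar A_s^{-1}S_s)\,ds\le\int(1+\psi s)v\,ds.\tag{12}$$

It remains to control small $s$. Lemma C.1(a) also gives
$$M_s\preceq\frac{(\psi-1)s}{(1+s)(1+\psi s)}I.$$
Insert $\eta=v+\|M_s\|^2$ into Lemma C.1(b). For $s\le1/\psi\le1$, we get
$$m\le2sv+\frac{(\psi-1)s^2}{1+s}m\le2sv+\frac{s-s^2}{1+s}m.$$
Since $g'\ge v$, on this interval we have
$$\int_0^sv(t)\,dt\le g(s)\le\frac{2(1+s)^3}{1+s^2}\,sv(s)\le8sv(s).$$
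Integrating over $[0,1/\psi]$ gives
$$\int(1-\psi s)_+v\,ds\le8\psi\int sv\,ds.$$
Finally, $1+\psi s\le(1-\psi s)_++2\psi s$. Thus (12) gives $2N\le10\psi\int sv\,ds$.

*Proof of (b).* By (9) and Lemma C.1(c), $g'\ge2g/(s(1+9\psi s))$ on $(0,1/\psi]$. Hence $g(s)(1+9\psi s)^2/s^2$ is nondecreasing there. Since $g$ is also nondecreasing,
$$\int_0^1\frac g{s^2}\,ds\le100\psi^2g(1)\int_0^{1/\psi}\frac{ds}{(1+9\psi s)^2}+(\psi-1)g(1)=(11\psi-1)g(1).$$
Moreover,
$$2N\ge\int_1^\infty\frac{g}{(1+s)^2}\,ds\ge\frac{g(1)}2,\qquad\int_1^\infty\frac g{s^2}\,ds\le4\int m\,ds=8N.$$
The total is at most $(44\psi+4)N\le48\psi N$. ∎

### C.4 Proof of Theorem 3.3 and Corollary 3.4

**Step 1: The bound for all orders.** Since $A_s^Q$ is deterministic, $\mathbb E\|A_s-A_s^Q\|^2\ge v(s)$. Inequality (4) and Lemma C.2(a) give
$$D_\tau(P\|Q)\ge N/(10\psi).$$

**Step 2: An identity for each direction.** For the second bound we may assume $\psi\varepsilon\le1/100$, since it is otherwise negative. Let $J_i$ be the $i$th integral in (5). Write
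$$\lambda=\lambda_i,\quad\delta=\varepsilon\lambda,\quad k=\frac1{s+\lambda},\quad\alpha=\langle e_i,\bar A_se_i\rangle,\quad m_i=\frac1{1+s}-\alpha.$$
Then $m_i\ge0$ and $\sum_im_i=m$. By (F1),
$$\frac{d}{ds}\big[(s+\lambda)^2(k-\alpha)\big]=(s+\lambda)^2\,\mathbb E|A_se_i-ke_i|^2.$$

Integrate by parts against $s/((s+\delta)(s+\lambda))$. The boundary term vanishes at zero. It also tends to zero along $T_n$, because $k-\alpha=m_i+O(s^{-2})$. We obtain
$$J_i=\int(1-\beta)(k-\alpha)\,ds,\qquad\beta=\frac\delta{s+\delta}+\frac{\delta(s+\lambda)}{(s+\delta)^2}.\tag{13}$$

**Step 3: Directions with $\lambda\le25$.** Split $k-\alpha=m_i+(k-\frac1{1+s})$. The second summand contributes to (13) the value that $J_i$ takes when the target is $\gamma$. That value is nonnegative by the definition of $J_i$. Since $\beta\le\varepsilon\lambda(2s+\lambda)/s^2$,
$$J_i\ge\int m_i\,ds-\varepsilon\max(1,\lambda)^2\int\frac{(1+s)^2m_i}{s^2}\,ds.\tag{14}$$

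**Step 4: Directions with $\lambda>25$.** Since $\int(k-\frac1{1+s})\,ds=-\log\lambda$, identity (13) reads
$$J_i=\int m_i\,ds-\log\lambda-\int\beta k\,ds+\int\beta\alpha\,ds.$$
Because $\delta\le\lambda$, we have $\beta k\le2\delta/(s+\delta)^2$, so $\int\beta k\,ds\le2$. On $[0,\delta]$ we have $\beta\ge1/(4\varepsilon)$. Lemma C.1(a) now gives
$$\int\beta\alpha\,ds\ge\frac{\log(1+\psi\varepsilon\lambda)}{4\psi\varepsilon}\ge25\log\Big(1+\frac\lambda{100}\Big)\ge2+\log\lambda.$$
The middle inequality holds because $x\mapsto\log(1+x\lambda)/x$ is decreasing. The last holds at $\lambda=25$, and beyond that point its left side has the larger derivative. Thus $J_i\ge\int m_i\,ds$.

**Step 5: Summation.** Steps 3 and 4, with (9) and Lemma C.2(b), give
$$2D_\tau(P\|Q)\ge\sum_iJ_i\ge2N-625\,\varepsilon\cdot48\psi N.$$
This is the second bound.

To deduce (1), put $x=15000\psi\varepsilon$. If $x\le1/2$, use $1-x\ge1/(1+2x)$. Otherwise, use $10\psi\le20\psi x$. In both cases the lower bound in (1) holds with $C=3\cdot10^5\psi_*^2$. The upper bound is (3).

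The first claim of Corollary 3.4 follows from Step 1 and (3) as $\tau\to0$. For the second, take $\tau=1/2$ and use $\int\sqrt{pq}\ge\int\min(p,q)=1-\mathrm{TV}(P,Q)$. ∎

### C.5 Proof of Theorem 3.5

Take $Q=\gamma$, so that every $\lambda_i=1$. Inequality (14) and Lemma C.2(b) give
$$D_\tau(P\|\gamma)\ge(1-24\psi\varepsilon)N.$$

We have $\mathbb E_Pe^{-\Delta}\le1$, and $\Delta(x)\le|x|^2/2+O_P(1)$ because $p$ is bounded. Hence $F(1-\varepsilon)=\mathbb E_Pe^{-\varepsilon\Delta}$ is smooth for $\varepsilon\in[0,1/2]$, which justifies (6).

Comparing first-order terms gives $N-\frac12\operatorname{Var}_P\Delta\ge-24\psi N$. Thus $\operatorname{Var}_P\Delta\le(48\psi+2)N\le50\psi N$. ∎

### C.6 Proof of Theorem 3.6

Suppose the event $\{\Delta\ge26N+y\}$ has probability $e^{-\kappa}>0$, and let $R$ be $P$ conditioned on it. Then
$$D_{\rm KL}(R\|P)=\kappa,\qquad D_{\rm KL}(R\|\gamma)=\kappa+\mathbb E_R\Delta\ge26N+y.$$
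We bound $D_{\rm KL}(R\|\gamma)$ from above.

**Step 1: Late times.** Let $g_R(s)=\mathbb E|(1+s)a_s^R-\theta_s^R|^2$. By Appendix C.2, $g_R'=(1+s)^2\mathbb E\|A_s^R-L_s\|^2\ge0$. Therefore
$$2D_{\rm KL}(R\|\gamma)=\int\frac{g_R}{(1+s)^2}\,ds\le g_R(1)+\int_1^\infty(1+s)\,\mathbb E\|A_s^R-L_s\|^2ds.$$
By (9) and Lemma 3.1, the last integral is at most
$$2\int(1+s)\eta\,ds+4\int s\,\mathbb E\|A_s^R-A_s\|^2ds\le4N+8\kappa.$$

**Step 2: Early times.** Monotonicity of $g_R$ and (F3) give
$$\frac{g_R(1)}6\le\int_1^2\frac{g_R}{(1+s)^2}\,ds\le4\kappa+2\int_1^2\mathbb E|f_s(\theta_s^R)|^2ds.$$
For $s\in[1,2]$, the map $f_s$ is $1$-Lipschitz by (F1). The law of $\theta_s^P$ has Poincaré constant at most $\psi s^2+s\le6\psi$.

Under a Poincaré inequality with constant $c$, a $1$-Lipschitz function exceeds its mean by $t\sqrt c$ with probability at most $3e^{-t}$ (Bobkov & Ledoux, 1997). The law of $\theta_s^R$ is at most $e^\kappa$ times that of $\theta_s^P$. Hence
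$$\xi=\frac{\big(|f_s(\theta_s^R)|-\sqrt{m(s)}\big)_+}{\sqrt{6\psi}}$$
satisfies $\Pr[\xi>t]\le3e^{\kappa-t}$ for $t\ge0$. It follows that
$$\mathbb E\xi^2\le(\kappa+\log3+1)^2+1\le(\kappa+3)^2.$$
Thus $\mathbb E|f_s(\theta_s^R)|^2\le2m(s)+12\psi(\kappa+3)^2$, and
$$g_R(1)\le24\kappa+48N+144\psi(\kappa+3)^2.$$

**Step 3: Conclusion.** Combining the two steps and using $(\kappa+3)^2\ge12\kappa$,
$$26N+y\le26N+16\kappa+72\psi(\kappa+3)^2\le26N+74\psi(\kappa+3)^2.$$
Therefore $\kappa\ge\sqrt{y/(74\psi)}-3$. ∎
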